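\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{\ensuremath{\textnormal{\textsc{ExPos}}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\logspace}{\ensuremath{\textnormal{\textsc{LogSpace}}}}
\newcommand{\csp}{\ensuremath{\mathrm{CSP}}}
\renewcommand{\phi}{\varphi}

\title{\bfseries A Short Proof of the Complexity Classification\\
  for Existential Positive First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Fix a finite or infinite structure~$\Gamma$ whose signature is
  finite and relational. Bodirsky, Hermann, and Richoux showed that
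  the existential positive theory of~$\Gamma$ is in $\logspace$ if
  $\Gamma$ is locally refutable. Otherwise it is complete, under
  deterministic polynomial-time many-one reductions, for the problems
  that have a non-deterministic polynomial-time many-one reduction to
  the constraint satisfaction problem of~$\Gamma$. We give a short
  proof of this theorem. The hardness reduction consists of one
  application of the Cook--Levin theorem, followed by a substitution
  of formulas for literals.

  \medskip

  \noindent
  Key words: Existential Positive Logic, Model Checking, Constraint
  Satisfaction, Cook--Levin Theorem
\end{abstract}

\section{Introduction}

Each structure~$\Gamma$ with a finite relational signature and a
non-empty, possibly infinite, domain gives rise to a decision problem.

\begin{trivlist}
\item[]
  \textbf{Problem:} $\ep(\Gamma)$\\
  \textit{Input:} A sentence~$\Phi$ of existential positive logic in
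  the signature of~$\Gamma$.\\
  \textit{Question:} Is $\Phi$ true in~$\Gamma$?
\end{trivlist}

\noindent
Here an \emph{atom} is an expression $R(x_1,\dots,x_k)$, where $R$ is
a $k$-ary symbol of the signature and variables may repeat.
\emph{Existential positive formulas} are built from atoms with
$\land$, $\lor$, and~$\exists$. Equality is available only if it is
one of the relations of~$\Gamma$. Formulas that do not use~$\lor$ are
\emph{primitive positive}, and restricting $\ep(\Gamma)$ to primitive
positive sentences gives the \emph{constraint satisfaction problem}
$\csp(\Gamma)$.

For finite~$\Gamma$, Martin~\cite{Martin} and Hermann and
Richoux~\cite{HR} proved that $\ep(\Gamma)$ is in $\logspace$ or
$\np$-complete. Bodirsky, Hermann, and Richoux~\cite{BHR09,BHR} then
treated arbitrary domains. There the role of $\np$ is taken by
$\csp(\Gamma)_\np$, the class of problems that a non-deterministic
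polynomial-time machine can many-one reduce to $\csp(\Gamma)$. The
main difficulty is hardness for this class: one short sentence has to
say that at least one of the exponentially many outputs of such a
machine is true in~$\Gamma$.

The simplest earlier proof known to us is the one in~\cite{BHR}, which
treats an output as a \emph{string} and lets the sentence decode it.
The relations of~$\Gamma$ are first merged into one, and variables are
given binary names. Cook's construction is then modified to produce a
separate formula for each bit of each argument of each constraint.
These formulas are combined into the premises of implications, one for
each position in the output and each constraint that could stand
there. Finally the premises have to be negated within positive logic.

In this paper we treat an output as a \emph{set of atoms}. Only
polynomially many atoms can occur, so this set is a short bit vector,
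and the vectors that the machine can produce on a given input are
recognizable in $\np$. The ordinary Cook--Levin theorem describes them
by a single Boolean formula, and replacing the literals of this
formula gives the required sentence. The sentence decodes nothing, the
signature stays as it is, and no formula over~$\Gamma$ is ever negated.

Several ingredients come from earlier work. We keep from~\cite{BHR}
the two easy upper bounds, the use of a polynomial pool of variables,
and the representation of truth values by two incompatible formulas.
We obtain these formulas by the argument that Bodirsky, Kozik,
Madelaine, Martin, and Wrona~\cite[Section~3]{BKMMW} use for positive
equality-free logic; their hardness results are for $\np$, co-$\np$,
and PSPACE. One Boolean variable per atom is the usual abstraction in
satisfiability modulo theories (see~\cite{Monniaux}), and avoiding
negation by guessing a set of true inputs is a familiar device in
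monotone complexity (see~\cite{GS}). There are also Cook--Levin
theorems for machines that compute over a structure; recent versions
are in~\cite{KMMB,Saitou}. These assume two distinct constants and
allow negation, and we do not use them.

\section{Main Result}

Unless it is called Boolean, a \emph{formula} is an existential
positive formula in the signature of~$\Gamma$. Quantifiers that bind
nothing are tacitly deleted. A formula, or a set of formulas, is
\emph{satisfiable} if it holds in~$\Gamma$ under some assignment to
its free variables. A string that does not encode an input of a
problem counts as a no-instance.

\begin{definition}[from \cite{LLS}]
  We write $L \leq_\np A$ if some non-deterministic polynomial-time
  Turing machine has the following property: a string $s$ belongs
  to~$L$ exactly when at least one run on~$s$ outputs a member of~$A$.
  The class of all such~$L$ is denoted by $A_\np$.
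\end{definition}

Since such machines can be composed, $A_\np$ is the downward closure
of~$A$ under~$\leq_\np$.

\begin{definition}[from \cite{BHR}]
  The \emph{localizer} $F(\phi)$ of a formula~$\phi$ is the Boolean
  expression obtained by erasing all quantifiers, replacing each
  satisfiable atom by \emph{true}, and replacing each other atom by
  \emph{false}. The structure~$\Gamma$ is \emph{locally refutable} if
  the sentences~$\Phi$ that hold in~$\Gamma$ are exactly those for
  which $F(\Phi)$ evaluates to \emph{true}.
\end{definition}

Section~\ref{sect:proof} proves the main theorem of~\cite{BHR} in full.

\begin{theorem}[Bodirsky, Hermann, and Richoux]\label{thm:main}
  For every structure~$\Gamma$ with a finite relational signature, the
  following holds.
  \begin{enumerate}
  \item If $\Gamma$ is locally refutable, then $\ep(\Gamma) \in
    \logspace$.
  \item Otherwise, $\ep(\Gamma)$ is $\csp(\Gamma)_\np$-complete under
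    deterministic polynomial-time many-one reductions.
  \end{enumerate}
\end{theorem}

We rely on two classical facts, both purely Boolean. The first is that
Boolean expressions can be evaluated in logarithmic
space~\cite{Lynch}. The second is the Cook--Levin theorem, in the
standard form below. By a \emph{CNF} we mean a non-empty conjunction
of non-empty disjunctions of Boolean literals.

\begin{theorem}[Cook--Levin]\label{thm:cook}
  Let $K \in \np$ be a set of pairs of strings. Given a string~$s$ and
  a number~$m$ in unary, one can compute in polynomial time a CNF
  $B(p_1,\dots,p_r)$, with $r \geq m$, such that for all $u \in
  \{0,1\}^m$,
  \[
    (s,u) \in K \iff u \text{ extends to a satisfying assignment }
    (u_1,\dots,u_r) \text{ of } B.
  \]
\end{theorem}

This is the textbook construction~\cite[Section~6.1]{AB}. One writes
the verifier for~$K$, with $s$ fixed, as a circuit whose inputs are
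$u$ and the certificate. The CNF has a variable for each input and
each gate, and says that all gates are evaluated correctly and that
the output is~$1$.

\section{Proof}\label{sect:proof}

We begin by showing that $\ep(\Gamma)$ can express Boolean
satisfiability even when setting a variable to~$1$ obliges us to
satisfy an atom.

\begin{proposition}\label{prop:subst}
  Suppose that $\Gamma$ is not locally refutable. Given a CNF
  $B(p_1,\dots,p_r)$ and atoms $\alpha_1,\dots,\alpha_m$ with $m \leq
  r$, one can compute in polynomial time a sentence that holds
  in~$\Gamma$ if and only if $B$ has a satisfying assignment~$u$ for
  which the set $\{\alpha_i : i \leq m,\ u_i = 1\}$ is satisfiable.
\end{proposition}

The two truth values are supplied by a lemma.

\begin{lemma}\label{lem:pair}
  If $\Gamma$ is not locally refutable, then there are satisfiable
  formulas $\psi_0$ and $\psi_1$ such that $\psi_0 \land \psi_1$ is
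  unsatisfiable.
\end{lemma}

\begin{proof}
  Suppose there is no such pair. Then a conjunction is satisfiable
  exactly when both conjuncts are. In any structure, a disjunction is
  satisfiable exactly when some disjunct is, and $\exists x.\phi$ is
  satisfiable exactly when $\phi$ is. By induction, a formula~$\phi$
  is therefore satisfiable exactly when $F(\phi)$ evaluates to
  \emph{true}. For sentences, this is local refutability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subst}]
  Fix $\psi_0(\bar x)$ and $\psi_1(\bar x)$ as in
  Lemma~\ref{lem:pair}, where $\bar x$ lists the free variables of
  $\psi_0 \land \psi_1$. Take pairwise disjoint fresh copies $\bar
  x_1,\dots,\bar x_r$ of~$\bar x$. Let $B^*$ result from~$B$ by
  replacing each literal~$\ell$ by~$\ell^*$, where
  \[
    (\neg p_i)^* = \psi_0(\bar x_i),
    \qquad
    p_i^* =
    \begin{cases}
      \psi_1(\bar x_i) \land \alpha_i & \text{if } i \leq m,\\
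      \psi_1(\bar x_i) & \text{if } i > m.
    \end{cases}
  \]
  Our sentence is the existential closure of~$B^*$. It is computable
  in polynomial time because $\psi_0$ and $\psi_1$ are fixed.

  Suppose that $u$ satisfies~$B$ and that some assignment in~$\Gamma$
  satisfies all $\alpha_i$ with $u_i = 1$. Extend this assignment by
  giving each~$\bar x_i$ a value that satisfies~$\psi_{u_i}$. Then
  $\ell^*$ holds for every literal~$\ell$ that is true under~$u$, so
  $B^*$ holds.

  Conversely, take an assignment in~$\Gamma$ that satisfies~$B^*$. Set
  $u_i = 1$ if $p_i^*$ holds, and $u_i = 0$ otherwise. Then all
  $\alpha_i$ with $u_i = 1$ hold. Moreover, a literal $\ell$ is true
  under~$u$ whenever $\ell^*$ holds. For $\ell = p_i$ this is the
  definition of~$u_i$, and for $\ell = \neg p_i$ it follows because
  $\psi_0(\bar x_i)$ excludes $\psi_1(\bar x_i)$. Hence $u$
  satisfies~$B$.
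\end{proof}

The case $m = 0$ says that $\ep(\Gamma)$ is $\np$-hard when $\Gamma$
is not locally refutable. For the main theorem we let
$\alpha_1,\dots,\alpha_m$ be all the atoms that a reduction could use.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \emph{Logarithmic space.} Whether an atom is satisfiable depends
  only on its relation symbol and on which of its variables coincide.
  As the signature is finite, the answers fit in a fixed finite table.
  So $F(\Phi)$ can be computed, and then evaluated, in logarithmic
  space. If $\Gamma$ is locally refutable, this decides $\ep(\Gamma)$.

  \medskip\noindent
  \emph{Membership in $\csp(\Gamma)_\np$.} Given~$\Phi$,
  non-deterministically replace each disjunction by one of its
  disjuncts, and output the resulting primitive positive sentence.
  Since $\land$ and $\exists$ distribute over~$\lor$, the
  sentence~$\Phi$ is equivalent to the disjunction of all possible
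  outputs. Thus $\ep(\Gamma) \leq_\np \csp(\Gamma)$.

  \medskip\noindent
  \emph{Hardness.} Assume that $\Gamma$ is not locally refutable. Let
  the machine~$M$ witness $L \leq_\np \csp(\Gamma)$, and let the
  polynomial~$q$ bound its running time. Given an input~$s$, put $t =
  q(|s|)$ and list all atoms in the variables $y_1,\dots,y_t$
  lexicographically as $\alpha_1,\dots,\alpha_m$. Each of the finitely
  many relation symbols contributes $t^k$ atoms, where $k$ is its
  arity, so this takes polynomial time.

  A primitive positive sentence that $M$ outputs on~$s$ has at
  most~$t$ quantifiers. Rename the variable bound by its $j$-th
  quantifier to~$y_j$, for each~$j$, and define its \emph{incidence
    vector} $u \in \{0,1\}^m$ by setting $u_i = 1$ exactly when
  $\alpha_i$ now occurs in it. The quantifiers can now be moved to the
  front, so the sentence is true if and only if $\{\alpha_i : u_i =
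  1\}$ is satisfiable. Let
  \[
    K = \{(s,u) : u \text{ is the incidence vector of a primitive
      positive sentence that $M$ outputs on } s\}.
  \]
  Then $K \in \np$: guess a run of~$M$ on~$s$, compute the incidence
  vector of its output, and compare it with~$u$. By the choice of~$M$,
  \[
    s \in L \iff \text{there is } u \text{ such that } (s,u) \in K
    \text{ and } \{\alpha_i : u_i = 1\} \text{ is satisfiable}.
  \]
  Compute the CNF~$B$ that Theorem~\ref{thm:cook} gives for $K$, $s$,
  and~$m$. Proposition~\ref{prop:subst}, applied to $B$ and
  $\alpha_1,\dots,\alpha_m$, yields in polynomial time a sentence that
  holds in~$\Gamma$ if and only if $s \in L$.
\end{proof}

\section{Conclusion}

We have reproved the classification of $\ep(\Gamma)$ for all
structures with a finite relational signature, with no assumption on
the size of the domain or the presence of equality. Two observations
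make the hardness proof short. First, once the outputs of a reduction
are viewed as sets of atoms, all work on their syntax can be done by
an ordinary $\np$ machine, before $\Gamma$ enters the argument.
Second, the atoms in such a set must hold, but those outside it need
not fail. It is therefore enough to attach each atom to the positive
occurrences of its Boolean variable.

\end{document}
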